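\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\H{\mathrm{H}}
\def\prox{\mathrm{prox}}
\def\proj{\mathrm{proj}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{Sensitivity analysis of sweeping processes and nonmonotone variational inequalities via monotone gauges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the solution of an evolution variational inequality in a Hilbert space depends on a parameter entering all the data, including the moving constraint set. This covers Moreau's sweeping process, the vector play operator and the Skorokhod reflection problem. The dependence need not be Lipschitz, and the classical estimate is H\"older with exponent $1/2$. We prove that the solution map belongs to $W^{1,2}$ and is Fr\'echet differentiable at almost every parameter. The constraint sets, convex or prox-regular, need not be smooth, polyhedric or twice epi-differentiable. Under an interior cone condition, their motion may be merely continuous in time. The class $W^{1,2}$ is exact. The same conclusion is obtained for reflected diffusions in nonsmooth domains. We also treat stationary problems whose operator is neither monotone nor a gradient: under Robinson's qualification condition, local uniqueness for all small affine perturbations of the data implies the same regularity. The proofs rest on a notion that we call a monotone gauge.
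\end{abstract}

\tableofcontents

\section{Introduction}
Throughout, $\H$ is a separable real Hilbert space. All norms are written $|\cdot|$, and all scalar products and dualities $\ps{\cdot}{\cdot}$. The parameter is $p\in\R^n$, and $t$ denotes time.

\subsection{Context of the paper}
The differential theory of variational inequalities starts with the theorems of F.~Mignot~\cite{Mi} and A.~Haraux~\cite{Ha} on projections onto polyhedric sets. S.~Adly and L.~Bourdin~\cite{AB} considered the problem
$$0\in A(p,y)+\partial f(p,y),$$
in which both the strongly monotone operator $A$ and the convex function $f$ are perturbed. They obtained the one-sided differentiability of the solution from a parameterized form of twice epi-differentiability. Related criteria are given in \cite{AR,CW}. Such results need second-order information on $f$, which is often unavailable. Rademacher's theorem is not a substitute, because the solution need not be Lipschitz in $p$ when the constraints move. S.M.~Robinson~\cite{Ro} showed this for a strictly convex quadratic program (see also \cite{MAC}). The general stability theorems give continuity~\cite{Ko} or H\"older continuity with exponent $1/2$~\cite{MN}.

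\medskip

Less is known for evolution problems. Projecting repeatedly onto a moving set leads to the \textit{sweeping process} of J.-J.~Moreau~\cite{Mo},
$$-dy\in N_{C(p,t)}(y).$$
This is the basic model of elastoplasticity and of vector hysteresis~\cite{Kr}. When the set is translated along a continuous path, it is the Skorokhod problem that defines reflected Brownian motion \cite{Ta,LS,Sa}. Here too, the estimates of Moreau and H.~Tanaka are H\"older with exponent $1/2$. Lipschitz estimates are known for fixed polyhedra~\cite{DI} and, for absolutely continuous motions, for smooth sets~\cite{BKS}. Derivatives have been obtained for scalar hysteresis~\cite{BK}, for parabolic obstacle problems \cite{Ch,BC}, for reflection in polyhedra \cite{LR1,LR2}, and for reflected Brownian flows in smooth domains~\cite{Bu}. Each of these works uses an order structure, polyhedrality or a smooth boundary. To our knowledge, for general convex sets it was not known whether a solution map that is not Lipschitz has a derivative at even one parameter.

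\subsection{Contributions of the paper}
Our main result (Theorem~\ref{thmevol}) concerns the evolution variational inequality
$$-dy\in\big(A(p,t,y)+\partial f(p,t,y)\big)\,dt+N_{C(p,t)}(y),\qquad y(0)=x_0(p).$$
It states that, for every $t$, the map $p\mapsto y_p(t)$ belongs to $W^{1,2}_{\rm loc}$ and is Fr\'echet differentiable almost everywhere. The same holds for the whole trajectory as an element of $L^2(0,T;\H)$. The assumption on the dependence of $C$ on $p$ holds when this dependence is Lipschitz with a convex or prox-regular graph. It also holds for qualified constraints $F(p,t,x)\in K$, where $F$ is $C^{1,1}$ in $(p,x)$ and $K$ is \textit{any} closed convex set.

\medskip

The proof replaces the H\"older estimate by an inequality
\begin{equation}\label{gauge}
|y(p)-y(q)|^2\le\ps{S(p)-S(q)}{p-q},
\end{equation}
where $S$ is bounded. We call $S$ a \textit{monotone gauge}. Its increments add up along a line, so the H\"older bound can be nearly attained only at few places. To construct $S$, we extend each reaction force to a normal of the graph of $C$ and integrate its parameter component in time. For rough motions, the reactions at different parameters may be mutually singular measures, and the usual Gronwall argument destroys the form of~\eqref{gauge}. We use instead a state-dependent weight, an idea taken from the uniqueness proof of P.-L.~Lions and A.-S.~Sznitman~\cite{LS}. The point is that this weight can be split between the two trajectories with an error that is absorbed.

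\medskip

Our second result (Theorem~\ref{thmstat}) constructs a gauge for stationary problems with a composite function $f=h\circ F$, where $h$ is any lower semi-continuous convex function. The operator $A$ is only Lipschitz, so there is no energy estimate and no value function. Apart from Robinson's qualification condition, the only assumption is that small affine perturbations of the data have at most one solution near the reference point. Thus \textit{stable uniqueness implies differentiability almost everywhere}.

\subsection{Applications and additional comments}
We apply Theorem~\ref{thmevol} and its proof to the Skorokhod problem in an arbitrary convex domain, and to reflected diffusions whose drift, diffusion matrix and domain all vary. We also show that the derivatives of the catching-up scheme converge weakly to the derivative of the sweeping process.

\medskip

The conclusions are optimal. Up to scaling and additional coordinates, every $W^{1,2}$ curve is a solution map (Proposition~\ref{propexact}). In particular, unlike in \cite{AB}, no derivative can be guaranteed at a prescribed parameter. We do not claim a linearized inclusion for the derivative.

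\subsection{Organization of the paper}
Section~\ref{secrecalls} collects classical tools. Section~\ref{secsetting} gives the setting and the properties of monotone gauges. The two main theorems are proved in Section~\ref{secmain}. Section~\ref{secappl} contains the applications, and Section~\ref{seccomments} discusses optimality.

\section{Recalls on nonsmooth and real analysis}\label{secrecalls}

\subsection{Normal cones and subdifferentials}
For $x\in C\subset\H$, the \textit{normal cone} $N_C(x)$ consists of the vectors $v$ such that $\ps{v}{x'-x}\le o(|x'-x|)$ as $x'\to x$ in $C$. The Clarke tangent cone at $x$ is a closed convex cone. Each of its elements is a limit of vectors $(x_k-x)/\tau_k$ with $x_k\in C$ and $\tau_k\downarrow0$. Its polar is the Clarke normal cone. We call $C$ \textit{prox-regular with constant $L$} if
$$\ps{v}{x'-x}\le L|v||x'-x|^2$$
for all $x,x'\in C$ and all Clarke normals $v$ at $x$. Convex sets have this property with $L=0$. For closed sets it is enough to test $v\in N_C(x)$, and the projection is then well defined at distance less than $1/(2L)$ from $C$ (see~\cite{PRT}).

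\medskip

We write $\Gamma_0(Y)$ for the proper lower semi-continuous convex functions on a Banach space $Y$, and $\partial$ for their subdifferential. If $f+L|\cdot|^2$ is convex on $\H$, we set $\partial f(x):=\partial(f+L|\cdot|^2)(x)-2Lx$. If $Z$ is a Hilbert space, $\Phi\in\Gamma_0(Z)$, $\gamma>0$ and $\zeta\in Z$, there is exactly one pair $(z,w)$ such that
\begin{equation}\label{minty}
w\in\partial\Phi(z),\qquad w+\gamma z=\zeta .
\end{equation}
It depends continuously on $(\gamma,\zeta)$. This is Minty's parameterization of the graph of $\partial\Phi$.

\subsection{Differentiability almost everywhere}
The first statement below combines Kirszbraun's theorem with Rademacher's theorem for Hilbert-valued maps \cite{BL}. The second is due to Mignot \cite{Mi} (see also \cite{AA}).

\begin{theorem}\label{thmrad}
A Lipschitz map from a subset of $\R^n$ to a Hilbert space has a Lipschitz extension to $\R^n$, which is Fr\'echet differentiable almost everywhere.
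\end{theorem}

\begin{theorem}\label{thmmignot}
A monotone map from an open subset of $\R^n$ to $\R^n$ is Fr\'echet differentiable almost everywhere.
\end{theorem}

\section{Setting, objective and monotone gauges}\label{secsetting}
We fix a bounded open convex set $P\subset\R^n$ and numbers $T,L>0$.

\subsection{Liftable families of sets}
Let $C(p,t)$, for $(p,t)\in P\times[0,T]$, be nonempty closed subsets of $\H$.

\begin{definition}[Liftable family]
The family $C$ is \textit{liftable} with constant $L$ if, for all $(p,t)$, all $x\in C(p,t)$ and all $v\in N_{C(p,t)}(x)$, there is $s\in\R^n$ with $|s|\le L|v|$ and
\begin{equation}\label{lift}
\ps{s}{p'-p}+\ps{v}{x'-x}\le L|v|\big(|p'-p|^2+|x'-x|^2\big)
\end{equation}
for all $p'\in P$ and all $x'\in C(p',t)$.
\end{definition}

\begin{proposition}\label{proplift}
The family $C$ is liftable in each of the following cases, where all constants are assumed independent of $t$.
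\begin{enumerate}
\item[{\rm(i)}] The map $C(\cdot,t)$ is Lipschitz for the Hausdorff distance, and its graph is convex or prox-regular in $\R^n\times\H$.
\item[{\rm(ii)}] $C(p,t)=\{x\in U\mid F(p,t,x)\in K\}$, where $U\subset\H$ is open and convex, $K$ is a closed convex subset of a Banach space, and $D_{(p,x)}F$ is bounded and Lipschitz in $(p,x)$ on $P\times U$. Moreover, for some $c$, each $v\in N_{C(p,t)}(x)$ equals $D_xF(p,t,x)^*\lambda$ for some $\lambda\in N_K(F(p,t,x))$ with $|\lambda|\le c|v|$.
\end{enumerate}
\end{proposition}

The last requirement in (ii) is the usual multiplier rule under a uniform Robinson or Mangasarian--Fromovitz condition.

\begin{proof}
(i) Let $L_0$ be the Lipschitz constant, and let $v\in N_{C(p,t)}(x)$ with $|v|=1$. Every $x'\in C(p',t)$ is at distance at most $L_0|p'-p|$ from $C(p,t)$. Hence
$$\ps{v}{x'-x}\le L_0|p'-p|+o(|p'-p|+|x'-x|).$$
It follows that $\ps{v}{\xi}\le L_0|e|$ for all $(e,\xi)$ in the Clarke tangent cone $\mathcal T$ of the graph at $(p,x)$. By separation, $(0,v)$ belongs to the closed convex set $\mathcal T^\circ+\{(s,0)\mid |s|\le L_0\}$. Thus $(s,v)$ is a Clarke normal to the graph for some $|s|\le L_0$, and prox-regularity gives~\eqref{lift}.

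(ii) Take $s:=D_pF(p,t,x)^*\lambda$ and apply Taylor's formula in the inequality $\ps{\lambda}{F(p',t,x')-F(p,t,x)}\le0$.
\end{proof}

\subsection{Setting and main objective of the paper}\label{secdata}
We make the following assumptions on the data of the evolution problem.
\begin{itemize}
\item $A:P\times[0,T]\times\H\to\H$ is continuous and $L$-Lipschitz in $(p,x)$, with $|A(p,t,0)|\le L$.
\item $f:P\times[0,T]\times\H\to\R$ is continuous and $L$-Lipschitz in $(p,x)$, and $f+L(|p|^2+|x|^2)$ is convex in $(p,x)$. We write $\partial f$ for its subdifferential in $x$.
\item $C$ is liftable with constant $L$, and $\mathrm{dist}(x,C(p,t'))\to0$ as $t'\to t$ for every $x\in C(p,t)$.
\item $x_0:P\to\H$ is $L$-Lipschitz, with $x_0(p)\in C(p,0)$.
\end{itemize}

\begin{definition}[Solution]
A \textit{solution} at the parameter $p$ is a continuous map $y_p:[0,T]\to\H$ such that, for all $t$, we have $y_p(t)\in C(p,t)$ and
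\begin{equation}\label{evi}
y_p(t)=x_0(p)-\int_0^t\big(A(p,\tau,y_p(\tau))+\zeta_p(\tau)\big)\,d\tau-\int_{[0,t]}v_p\,d\mu_p .
\end{equation}
Here $\mu_p$ is a finite nonatomic positive measure, and $\zeta_p,v_p$ are Borel maps. We require that $\zeta_p(t)\in\partial f(p,t,y_p(t))$ for almost every $t$, and that $v_p(t)$ be a unit vector of $N_{C(p,t)}(y_p(t))$ for $\mu_p$-almost every $t$.
\end{definition}

The existence theory distinguishes two regimes, and we cover both.
\begin{enumerate}
\item[(M1)] \textit{Motion of bounded variation.} There is a continuous nondecreasing function $\rho$ such that, for all $p,t,t'$, the Hausdorff distance between $C(p,t)$ and $C(p,t')$ is at most $|\rho(t)-\rho(t')|$.
\item[(M2)] \textit{Interior cone condition.} For each $(p,t,x)$ with $x\in C(p,t)$, there is $\nu\in\H$ such that $\ps{\nu}{v}\ge|v|$ whenever $v\in N_{C(p',t')}(x')$ and $(p',t',x')$ is close enough to $(p,t,x)$.
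\end{enumerate}
For convex sets, (M2) holds if all sets $C(p',t')$ with $(p',t')$ near $(p,t)$ contain a common ball, of center $x_1$ and radius $r$: take $\nu=2(x-x_1)/r$.

\medskip

Existence results can be found in \cite{Mo,ET} for the first regime and in \cite{Ta,Kr,Sa} for the second. We take the solutions as given. Our objective is to differentiate them with respect to $p$.

\subsection{Monotone gauges}
\begin{definition}[Monotone gauge]
Let $y$ map a set $Q\subset\R^n$ into a Hilbert space $X$. A \textit{monotone gauge} of $y$ is a bounded map $S:Q\to\R^n$ such that~\eqref{gauge} holds for all $p,q\in Q$.
\end{definition}

\begin{proposition}\label{propgauge}
Let $Q$ be bounded, open and convex, and let $y:Q\to X$ have a monotone gauge $S$. Then:
\begin{enumerate}
\item[{\rm(i)}] $y$ is Fr\'echet differentiable almost everywhere in $Q$;
\item[{\rm(ii)}] on every segment of $Q$, parameterized by arc length, $y$ is absolutely continuous and $\int|y'|^2\le2\sup|S|$;
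\item[{\rm(iii)}] $y\in W^{1,2}(Q;X)$, and $\int_Q|Dy|^2\le c\sup|S|$ with $c$ depending only on $Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $u(p):=p+S(p)$. By~\eqref{gauge},
$$|u(p)-u(q)|^2\ge|p-q|^2+2|y(p)-y(q)|^2 .$$
Theorem~\ref{thmrad} gives Lipschitz maps $J$ and $\tilde y$ on $\R^n$ such that $p=J(u(p))$ and $y(p)=\tilde y(u(p))$. The map $\tilde y$ is differentiable outside a null set $E$. The set $J(E)$ is null, and $u(p)\notin E$ whenever $p\notin J(E)$. Since $S$ is monotone, $u$ is differentiable almost everywhere by Theorem~\ref{thmmignot}. The chain rule proves (i).

(ii) Let $p_0,\dots,p_k$ be ordered points on a line with unit direction $e$. Then
$$\sum_i\frac{|y(p_{i+1})-y(p_i)|^2}{|p_{i+1}-p_i|}\le\sum_i\ps{S(p_{i+1})-S(p_i)}{e}\le2\sup|S| .$$
The left side is the Dirichlet integral of the piecewise affine interpolant of $y$. As $y$ is continuous, these interpolants converge uniformly when the mesh tends to zero. Weak compactness in $W^{1,2}$ gives (ii).

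(iii) Apply (ii) on the lines parallel to the axes and use Fubini's theorem.
\end{proof}

\section{Main results}\label{secmain}

\subsection{Sensitivity analysis of evolution variational inequalities}

\begin{theorem}\label{thmevol}
Let $A$, $f$, $C$ and $x_0$ be as in Section~\ref{secdata}, and let $y_p$ be a solution for each $p\in P$. Assume {\rm(M1)} or {\rm(M2)}. Then every $\bar p\in P$ is the center of an open ball $Q$ on which
\begin{equation}\label{gauget}
|y_p(t)-y_q(t)|^2\le\ps{S(p,t)-S(q,t)}{p-q}\qquad(p,q\in Q,\ t\in[0,T])
\end{equation}
for some bounded map $S:Q\times[0,T]\to\R^n$ that is Borel in $t$. Consequently:
\begin{enumerate}
\item[{\rm(i)}] for every $t\in[0,T]$, the map $p\mapsto y_p(t)$ belongs to $W^{1,2}_{\rm loc}(P;\H)$ and is Fr\'echet differentiable almost everywhere;
\item[{\rm(ii)}] the map $p\mapsto y_p$ belongs to $W^{1,2}_{\rm loc}(P;L^2(0,T;\H))$ and is Fr\'echet differentiable almost everywhere.
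\end{enumerate}
\end{theorem}

\begin{proof}
Assertions (i) and (ii) follow from~\eqref{gauget} and Proposition~\ref{propgauge}, with the gauges $S(\cdot,t)$ and $\int_0^TS(\cdot,t)\,dt$. We prove~\eqref{gauget} in four steps.

\medskip

\textit{Step 1: lifting the forces.} Fix $p$. The set of $(t,x,v,s)$ with $|v|=1$ and $|s|\le L$ that satisfy~\eqref{lift} is closed, by the continuity assumption on $C(p',\cdot)$. The Kuratowski--Ryll-Nardzewski theorem therefore allows us to select $s$ as a Borel function of $(t,x,v)$. We obtain a Borel map $s_p$, bounded by $L$, such that~\eqref{lift} holds for $(y_p(t),v_p(t),s_p(t))$ at $\mu_p$-almost every $t$.

By the Hahn--Banach theorem, $\zeta_p(t)$ extends to a subgradient $(r_p(t),\zeta_p(t))$ of $f(\cdot,t,\cdot)$ at $(p,y_p(t))$, and $|r_p(t)|\le L$. The same selection argument makes $r_p$ Borel. Define the measures
$$d\sigma_p:=s_p\,d\mu_p+r_p\,dt,\qquad dm_p:=d\mu_p+dt .$$
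Then $|d\sigma_p|\le L\,dm_p$.

For two parameters $p,q$, put $\Delta:=y_p-y_q$ and $E:=|\Delta|^2+|p-q|^2$. Almost everywhere for the relevant measures, we have
\begin{gather*}
-\ps{v_p}{\Delta}\le\ps{s_p}{p-q}+LE,\qquad \ps{v_q}{\Delta}\le-\ps{s_q}{p-q}+LE,\\
-\ps{\zeta_p-\zeta_q}{\Delta}\le\ps{r_p-r_q}{p-q}+2LE,\\
-\ps{A(p,t,y_p)-A(q,t,y_q)}{\Delta}\le LE .
\end{gather*}
Since $\Delta$ is continuous with bounded variation, $d|\Delta|^2=2\ps{\Delta}{d\Delta}$. Hence
\begin{equation}\label{basic}
d|\Delta|^2\le2\ps{d\sigma_p-d\sigma_q}{p-q}+3LE\,(dm_p+dm_q).
\end{equation}

\medskip

\textit{Step 2: controlling the reaction by the state.} For $\delta\in(0,1]$ and $p$ close enough to $\bar p$, let $T_p$ be the largest time such that $|y_p-y_{\bar p}|\le\delta$ on $[0,T_p]$. On this interval, $y_p$ and $a_p:=A(p,\cdot,y_p)+\zeta_p$ are bounded by a constant $R$ independent of $p$. We claim that one can choose $\delta$, a subdivision $0=t_0<\dots<t_J=T$, vectors $\nu_j$ and a continuous nondecreasing function $\beta$ such that, for all $p$ near $\bar p$,
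\begin{equation}\label{control}
dm_p\le d\ell_p\quad\text{on }[t_j,t_{j+1}]\cap[0,T_p],\qquad\text{where }\ \ell_p:=\beta-\ps{\nu_j}{y_p}.
\end{equation}

Assume (M2). The set of points $(\bar p,t,y_{\bar p}(t))$ is compact. We can therefore choose $\delta$, the subdivision and the $\nu_j$ so that $\ps{\nu_j}{v_p}\ge1$ holds $\mu_p$-almost everywhere on the interval in~\eqref{control}. Since
$$d\ell_p=d\beta+\ps{\nu_j}{a_p}\,dt+\ps{\nu_j}{v_p}\,d\mu_p,$$
it suffices to take $\beta(t):=(1+R\max_j|\nu_j|)\,t$.

Assume (M1). We recall the classical bound $d\mu_p\le d\rho+|a_p|\,dt$. Use $t+\rho(t)+\mu_p([0,t])$ as a new time variable, and denote derivatives in this variable by primes. Almost everywhere, $-y_p'=a_pt'+v_p\mu_p'$. The value of $y_p$ at $\varepsilon$ units of new time before the instant $t$ is within $\varepsilon\rho'+o(\varepsilon)$ of $C(p,t)$. Where $\mu_p'>0$, the definition of the normal cone thus gives $\ps{v_p}{-y_p'}\le\rho'$. Therefore $\mu_p'\le\rho'+|a_p|t'$. So~\eqref{control} holds with $J=1$, $\nu_0=0$ and $\beta(t):=\rho(t)+(1+R)t$.

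\medskip

\textit{Step 3: splitting the weight.} We work on $[t_j,t_{j+1}]\cap[0,\min(T_p,T_q)]$. The constants $c_i$ below do not depend on $p$, $q$ or $t$. Put
$$\Lambda:=3L+1,\qquad g_p:=e^{-\Lambda\ell_p},\qquad\omega:=g_pg_q .$$
The functions $g_p$ lie between two positive constants. By~\eqref{control}, we have $d\omega\le-\Lambda\omega\,(dm_p+dm_q)$. Together with~\eqref{basic}, this gives
\begin{equation}\label{weighted}
d\big(\omega|\Delta|^2\big)\le2\omega\ps{d\sigma_p-d\sigma_q}{p-q}+\omega\big(3L|p-q|^2-|\Delta|^2\big)(dm_p+dm_q).
\end{equation}
Since $\ell_p-\ell_q=-\ps{\nu_j}{\Delta}$, we also have
$$|\omega-g_p^2|+|\omega-g_q^2|\le c_1\omega|\Delta| .$$
In~\eqref{weighted}, replace $\omega\,d\sigma_p$ by $g_p^2\,d\sigma_p$ and $\omega\,d\sigma_q$ by $g_q^2\,d\sigma_q$. The error is at most
$$2c_1L\,\omega|\Delta||p-q|\,(dm_p+dm_q)\le\omega\big(|\Delta|^2+c_1^2L^2|p-q|^2\big)(dm_p+dm_q).$$
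The terms in $|\Delta|^2$ cancel, and we obtain
\begin{equation}\label{split}
d\big(\omega|\Delta|^2\big)\le2\ps{g_p^2\,d\sigma_p-g_q^2\,d\sigma_q}{p-q}+c_2|p-q|^2(dm_p+dm_q).
\end{equation}
By~\eqref{control}, the masses of $m_p$ and $m_q$ on the interval are uniformly bounded. Integrating~\eqref{split} and using the bounds on $\omega$, we find
$$|\Delta(t)|^2\le c_3|\Delta(t_j)|^2+c_3|p-q|^2+c_4\Big\langle\int_{t_j}^tg_p^2\,d\sigma_p-\int_{t_j}^tg_q^2\,d\sigma_q\,,\,p-q\Big\rangle .$$

\medskip

\textit{Step 4: conclusion.} Set $S(p,0):=L^2p$ and, for $t\in(t_j,t_{j+1}]\cap[0,T_p]$,
$$S(p,t):=c_3S(p,t_j)+c_3\,p+c_4\int_{t_j}^tg_p^2\,d\sigma_p .$$
This map is bounded and does not involve $q$. By induction on $j$, inequality~\eqref{gauget} holds for $t\le\min(T_p,T_q)$. Taking $q=\bar p$, for which $T_{\bar p}=T$, yields
$$|y_p(T_p)-y_{\bar p}(T_p)|^2\le2|p-\bar p|\sup|S| .$$
For $p$ in a small ball $Q$ around $\bar p$, the right side is less than $\delta^2$. Hence $T_p=T$ on $Q$, and~\eqref{gauget} is proved.
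\end{proof}

\begin{remark}
The null set in (i) depends on $t$, and $L^2(0,T;\H)$ cannot be replaced by $C([0,T];\H)$ in (ii). Indeed, for $C(p,t)=[t,+\infty)$ and $x_0(p)=p\in(0,T)$, the sweeping process gives $y_p(t)=\max(p,t)$.
\end{remark}

\subsection{A continuation lemma for subdifferentials}
For a nonmonotone stationary problem there is no analogue of~\eqref{basic}. Uniqueness will only show that a certain quantity does not vanish. The next lemma allows us to determine its sign by connectedness.

\begin{lemma}\label{lemcont}
Let $\Phi$ be a convex Lipschitz function on a Hilbert space $Z$ with $0\in\partial\Phi(0)$, and let $\kappa\ge1$. Let $w_0\in\partial\Phi(z_0)$ satisfy
$$\ps{z_0}{w_0}<\kappa|z_0|^2,\qquad|w_0|>4\kappa|z_0| .$$
Then a continuous path in the graph of $\partial\Phi$ joins $(z_0,w_0)$ to a pair with $\ps{z}{w}\ge\kappa|z|^2$, and each of its points satisfies
\begin{equation}\label{path}
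z\ne0,\qquad|z|+|w-\tau w_0|\le10\kappa\tau|z_0|\quad\text{for some }\tau\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\Phi(0)=0$. The set $D:=\partial\Phi(0)$ is closed, bounded and convex, and it contains $0$. We use the parameterization~\eqref{minty} with $\gamma\ge\kappa$. In it, $z=0$ if and only if $\zeta\in D$. For every $d\in D$, monotonicity gives
\begin{equation}\label{firm}
\ps{z}{w-d}\ge0,\qquad\text{hence}\qquad|w-d|^2+\gamma^2|z|^2\le|\zeta-d|^2 .
\end{equation}

First keep $\zeta=\zeta_0:=w_0+\kappa z_0$ fixed, and increase $\gamma$ from $\kappa$. Since $z_0\neq0$, we have $\zeta_0\notin D$. The function
$$V(\gamma):=\max_{z'}\Big(\ps{\zeta_0}{z'}-\Phi(z')-\frac\gamma2|z'|^2\Big)=\ps{z}{w}-\Phi(z)+\frac\gamma2|z|^2$$
has derivative $-|z|^2/2$, and $0\le\Phi(z)\le\ps{z}{w}$. As long as $\ps{z}{w}\le\kappa|z|^2$, it follows that
$$\frac\gamma2|z|^2\le V\le-(2\kappa+\gamma)V' .$$
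So $(2\kappa+\gamma)V$ is nonincreasing, and its initial value is at most $\frac92\kappa^2|z_0|^2$. Therefore $\gamma|z|\le3\kappa|z_0|$, which gives~\eqref{path} with $\tau=1$. If the equality $\ps{z}{w}=\kappa|z|^2$ is reached, we are done.

\medskip

Otherwise let $\gamma\to+\infty$. Then $z\to0$, and the weak cluster points of $w$ lie in $D$. Thus $\pi:=\proj_D(\zeta_0)$ and $\eta:=\zeta_0-\pi$ satisfy
$$0<|\eta|\le3\kappa|z_0|,\qquad|\pi-w_0|\le4\kappa|z_0| .$$
In particular $\pi\ne0$. Put
$$\tau_*:=\max\{\tau\mid\tau\pi\in D\}\ge1,\qquad\tau_1:=\tau_*+|\eta|/|\pi|,\qquad\gamma_1:=\kappa\tau_1/\tau_* .$$
We stop the first path at $\gamma=\gamma_1$. We then move $\zeta$ along the segment $\zeta_u:=(1-u)\zeta_0+u\tau_1\pi$, for $0\le u\le1$.

This segment avoids $D$. For $u=1$ this follows from the definition of $\tau_*$. For $u<1$, use $\ps{\eta}{\pi}=\max_{d\in D}\ps{\eta}{d}\ge0$, which gives $\ps{\eta}{\zeta_u}>\ps{\eta}{\pi}$. Hence $z\ne0$ along the path.

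With $\tau:=1-u+u\tau_*$, we have $\tau\pi\in D$ and $|\zeta_u-\tau\pi|\le|\eta|$. By~\eqref{firm}, $|z|\le3|z_0|$ and $|w-\tau\pi|\le3\kappa|z_0|$, and~\eqref{path} follows. Finally, at $u=1$, we use~\eqref{firm} with $d=\tau_*\pi$ and with $d=0$ to get
$$\ps{z}{w}\ge\tau_*\ps{z}{\pi}=\frac{\tau_*}{\tau_1}\big(\ps{z}{w}+\gamma_1|z|^2\big)\ge\kappa|z|^2 .$$
\end{proof}

\subsection{Sensitivity analysis of nonmonotone variational inequalities}
Let $Y$ be a Banach space and $h\in\Gamma_0(Y)$. In this section $A:\R^n\times\H\to\H$ is Lipschitz near a point $(\bar p,\bar x)$, and $F:\R^n\times\H\to Y$ has a Lipschitz derivative near that point. We call $x$ a \textit{solution} at $p$ if
\begin{equation}\label{vi}
A(p,x)+D_xF(p,x)^*\lambda=0\quad\text{for some }\lambda\in\partial h(F(p,x)).
\end{equation}
This is the multiplier form of $0\in A(p,x)+\partial f(p,x)$ for $f=h\circ F$.

\begin{theorem}\label{thmstat}
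Let $\bar x$ be a solution at $\bar p$. Assume that:
\begin{enumerate}
\item[{\rm(i)}] $0$ is interior to $F(\bar p,\bar x)+D_xF(\bar p,\bar x)\H-\mathrm{dom}(h)$;
\item[{\rm(ii)}] there is $\varepsilon>0$ such that the problem with data
$$A(p,x)+a+G(x-\bar x),\qquad F(p,x)+b+B(x-\bar x)$$
has at most one solution with $|x-\bar x|<\varepsilon$, whenever $p-\bar p$, the vectors $a,b$, the self-adjoint operator $G$ and the linear operator $B$ have norm less than $\varepsilon$.
\end{enumerate}
For $r>0$, let $Q$ be the set of $p$ with $|p-\bar p|<r$ at which~\eqref{vi} has a solution $y(p)$ with $|y(p)-\bar x|<r$. If $r$ is small enough, then $y$ has a monotone gauge on $Q$. In particular, on every open ball contained in $Q$, it belongs to $W^{1,2}$ and is Fr\'echet differentiable almost everywhere. If $\H$ is finite-dimensional, then $Q$ is a neighborhood of $\bar p$.
\end{theorem}

\begin{proof}
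Let $\mathcal B$ be an open ball of center $(\bar p,\bar x)$ and radius $r_0<\min(\varepsilon,1)$ on which $A$ and $DF$ are bounded by some $L$ and are $L$-Lipschitz.

\medskip

\textit{Step 1: exact penalization.} We show that, after reducing $r_0$, there is a convex $M$-Lipschitz function $g$ on $Y$ such that, for $(p,x)\in\mathcal B$ and $|A(p,x)+D_xF(p,x)^*\mu|\le1$,
\begin{equation}\label{penal}
\mu\in\partial h(F(p,x))\iff\mu\in\partial g(F(p,x)).
\end{equation}
Write $\bar F:=F(\bar p,\bar x)$ and $\bar B:=D_xF(\bar p,\bar x)$, and let $\bar\lambda$ be a multiplier at $(\bar p,\bar x)$. For $M>|\bar\lambda|$, put $h_M(u):=\inf_{u'}(h(u')+M|u-u'|)$, and put $h_\infty:=h$. All these functions lie between $h$ and the affine function $h(\bar F)+\ps{\bar\lambda}{\cdot-\bar F}$.

The convex sets $\{u-\bar F-\bar B\xi\mid h(u)\le k,\ |\xi|\le k\}$ increase with $k$, and by (i) they cover a neighborhood of $0$. By Baire's theorem and convexity, the closure of one of them contains a ball of center $0$ and radius $\delta_0>0$. For $\mu\in\partial h_M(F(p,x))$, the subgradient inequality then gives
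$$\delta_0|\mu|\le k-h_M(F(p,x))+k|D_xF(p,x)^*\mu|+(1+k)Lr_0|\mu| .$$
For small $r_0$, the last term is absorbed. Under the assumed bound on the residual, we get $|\mu|\le M_0$, with $M_0$ independent of $M\le\infty$. Fix a finite $M>\max(M_0,|\bar\lambda|)$ and take $g:=h_M$. Since $\partial h(u)$ and $\partial h_M(u)$ have the same elements of norm less than $M$, we obtain~\eqref{penal}.

\medskip

\textit{Step 2: restriction to a line.} Take $r:=r_0/8$. Consider distinct parameters $p,p'\in Q$, with solutions $y,y'$ and multipliers $\lambda,\lambda'$. All constants below are independent of these choices. Write $p'=p+\alpha_0e$ with $|e|=1$ and $\alpha_0>0$. For $z=(\alpha,\xi)\in Z:=\R\times\H$ with $|z|<r_0/2$, put
\begin{gather*}
\iota(z):=(p+\alpha e,y+\xi),\qquad E:=F\circ\iota,\\
\Phi(z):=g(E(z))-\ps{DE(0)^*\lambda}{z}+\tfrac12ML|z|^2 .
\end{gather*}
As $g$ is a supremum of affine functions of slope at most $M$, the function $\Phi$ is convex. It is also $3ML$-Lipschitz, and we extend it to $Z$ with both properties. For $|z|<r_0/2$, the chain rule shows that the elements of $\partial\Phi(z)$ are the vectors
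$$w=DE(z)^*\mu-DE(0)^*\lambda+MLz,\qquad\mu\in\partial g(E(z)).$$
In particular $0\in\partial\Phi(0)$. To such a pair $(z,w)$ we attach
\begin{gather*}
m:=\ps{\mu}{D_pF(\iota(z))e}-\ps{\lambda}{D_pF(\iota(0))e},\\
R:=A(\iota(z))+D_xF(\iota(z))^*\mu .
\end{gather*}
Since $y$ is a solution, $(m,R)=w-MLz+\big(0,A(\iota(z))-A(\iota(0))\big)$. Thus $(m,R)$ is a continuous function of $(z,w)$, and
\begin{equation}\label{close}
|(m,R)-w|\le(\kappa-2)|z|,\qquad\text{where }\kappa:=ML+L+2 .
\end{equation}
The second solution gives a pair $(z_0,w_0)$ with $z_0=(\alpha_0,\xi_0)$, $\xi_0=y'-y$, $R_0=0$ and
$$m_0\alpha_0=\ps{D_pF(p',y')^*\lambda'-D_pF(p,y)^*\lambda}{p'-p}.$$

\medskip

\textit{Step 3: use of uniqueness.} We claim that there is $\theta\in(0,1)$ with the following property. If $0<|z|<r_0/2$, $w\in\partial\Phi(z)$ and $|R|\le1$, then no $\ell\in\H$ satisfies
\begin{equation}\label{forbidden}
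|\ell|\le\theta,\qquad\ps{\ell}{\xi}=\alpha,\qquad|R+m\ell|\le\theta|\xi| .
\end{equation}
Suppose that $\ell$ exists. Then $|\alpha|\le\theta|\xi|$, so $\xi\ne0$ and $|z|\le2|\xi|$. Put $x:=y+\xi$ and
$$d:=\int_0^1D_pF(p+u\alpha e,x)e\,du,\qquad\chi:=A(p,x)+D_xF(p,x)^*\mu+\ps{\mu-\lambda}{d}\ell .$$
The Lipschitz bounds give
$$|\chi-R-m\ell|\le(L+ML)|\alpha|+2ML|z||\ell| .$$
Hence $|\chi|\le c\theta|\xi|$ for a constant $c$ independent of $\theta$. A suitable multiple $G$ of an orthogonal reflection satisfies $G\xi=-\chi$ and $|G|\le c\theta$. Consider the data
$$\tilde A:=A(p,\cdot)-\ps{\lambda}{d}\ell+G(\cdot-y),\qquad\tilde F:=F(p,\cdot)+\ps{\ell}{\cdot-y}\,d .$$
We have $\tilde F(y)=E(0)$ and $\tilde F(x)=E(z)$. Moreover
$$\tilde A(y)+D\tilde F(y)^*\lambda=0,\qquad\tilde A(x)+D\tilde F(x)^*\mu=\chi+G\xi=0 .$$
By~\eqref{penal}, $\mu\in\partial h(E(z))$. Thus $x$ and $y$ are distinct solutions of an affine perturbation of size $O(\theta)$. For small $\theta$, this contradicts (ii).

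\medskip

\textit{Step 4: the gauge.} Let $\Omega>5\kappa$ be a large constant, to be fixed below.

Assume first that $|m_0|\ge\Omega|z_0|$. We show that $\theta|\xi_0|^2\le m_0\alpha_0$. Define
$$\psi(z,w):=m\alpha+\ps{R}{\xi}-\theta|\xi|^2 .$$
By~\eqref{close}, $\psi(z,w)\ge\ps{z}{w}-(\kappa-1)|z|^2$. Suppose that $\psi(z_0,w_0)<0$. Since $|w_0|\ge(\Omega-\kappa)|z_0|$, Lemma~\ref{lemcont} applies. At a point of the resulting path, put $\delta:=\tau|z_0|$. Then
$$|z|\le10\kappa\delta,\qquad|w-\tau(m_0,0)|\le11\kappa\delta,\qquad(\Omega-11\kappa)\delta\le|w|\le3ML .$$
If $\Omega$ is large, $\delta$ is therefore small and $|z|<r_0/2$. Using~\eqref{close} again, we get
$$|R|\le21\kappa^2\delta,\qquad|m|\ge(\Omega-21\kappa^2)\delta .$$
We fix $\Omega$ so large that these bounds imply $|R|\le1$ and $|\xi|+|R|\le\theta|m|$ along the whole path. At the end of the path $\psi>0$, so $\psi$ vanishes somewhere on it. At that point, $\ell:=(\theta\xi-R)/m$ satisfies~\eqref{forbidden}, a contradiction.

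Assume now that $|m_0|<\Omega|z_0|$. If $\alpha_0\le\theta|\xi_0|/(2\Omega)$, then $\ell:=\alpha_0\xi_0/|\xi_0|^2$ satisfies~\eqref{forbidden} at $(z_0,w_0)$, which is impossible. Hence $|\xi_0|$, and then $|m_0|$, are bounded by constant multiples of $\alpha_0$.

In both cases, $\theta|\xi_0|^2\le m_0\alpha_0+c'\alpha_0^2$ for a constant $c'$. For any choice of multipliers $\lambda(p)$, a monotone gauge is thus given by
$$S(p):=\theta^{-1}\big(D_pF(p,y(p))^*\lambda(p)+c'p\big).$$

\medskip

\textit{Step 5: existence in finite dimension.} Let $\varphi_p(x):=g(F(p,x))+\frac12ML|x-\bar x|^2$ for $|x-\bar x|\le r_0/2$, and $\varphi_p:=+\infty$ elsewhere. For $p$ near $\bar p$, this function is convex, and $x:=\prox_{\varphi_p}(u)$ is continuous in $(p,u)$. Put
$$\Psi_p(u):=A(p,x)+u-x-ML(x-\bar x),\qquad\bar u:=\bar x-A(\bar p,\bar x).$$
At $(\bar p,\bar u)$ we have $x=\bar x$ and $\Psi_{\bar p}(\bar u)=0$. Near this point, \eqref{penal} shows that $x$ solves the problem with operator $A(p,\cdot)-\Psi_p(u)$. By (ii), the value $\Psi_{\bar p}(u)$ determines $x$, and hence $u$. So $\Psi_{\bar p}$ is injective near $\bar u$, and its Brouwer degree at $0$ on small balls around $\bar u$ is $\pm1$. For $p$ close to $\bar p$, the map $\Psi_p$ therefore has a zero close to $\bar u$, and $p\in Q$.
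\end{proof}

\begin{remark}
Assumption (ii) does not require the multiplier to be unique. For smooth data in finite dimension, it follows from strong stability in the sense of M.~Kojima~\cite{Ko}. It is automatic when $A$ is uniformly strongly monotone and $\ps{\lambda}{F(p,\cdot)}$ is convex for all $\lambda$ in the range of $\partial h$, because small affine perturbations preserve both properties.
\end{remark}

\section{Applications to reflection problems and time discretization}\label{secappl}

\subsection{The play operator and the Skorokhod problem}
Let $K\subset\H$ be closed and convex, with nonempty interior. For a continuous path $u$ with $u(0)\in K$, there is a unique continuous path $\Gamma(u)$ in $K$ such that $k:=u-\Gamma(u)$ has bounded variation, $k(0)=0$ and $dk\in N_K(\Gamma(u))$ (see \cite{Ta,Kr}). The map $\Gamma$ is the Skorokhod map, and $u\mapsto k$ is the play operator.

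\begin{proposition}\label{propsko}
Let $p\mapsto u_p\in C([0,T];\H)$ have a bounded Lipschitz derivative on $P$, with $u_p(0)\in K$. Then $p\mapsto\Gamma(u_p)$ has properties {\rm(i)} and {\rm(ii)} of Theorem~\ref{thmevol}.
\end{proposition}

\begin{proof}
The path $y_p:=\Gamma(u_p)-u_p$ solves~\eqref{evi} with $A=0$, $f=0$, $x_0=0$ and $C(p,t):=K-u_p(t)$. This family is liftable by Proposition~\ref{proplift}(ii). It satisfies (M2) because $K$ contains a ball. Theorem~\ref{thmevol} applies, and adding $u_p$ preserves its conclusions (i) and (ii).
\end{proof}

\begin{remark}
A symmetry can remove the exceptional parameters. Let $\H=\R^d$, let $x\in K$, and let $W$ be a Brownian motion. Consider the event that $p\mapsto\Gamma(x+pW)\in L^2(0,T;\R^d)$ is differentiable at a given $p>0$ for all $T$. By Brownian scaling and the rate independence of $\Gamma$, its probability does not depend on $p$. By Proposition~\ref{propsko} and Fubini's theorem, this probability is $1$. Thus, in every convex domain, reflected Brownian motion is almost surely differentiable with respect to the noise intensity at any given positive value.
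\end{remark}

\subsection{Reflected diffusions in nonsmooth domains}
Let $\H=\R^d$, and let $C(p)$ be a liftable family of uniformly bounded sets that does not depend on time. As in~\cite{LS}, we assume that some $\phi\in C^2(\R^d)$ satisfies $\ps{\nabla\phi(x)}{v}\ge|v|$ for all $p$ and all $v\in N_{C(p)}(x)$. For convex sets containing a ball of center $0$ and radius $r$, one can take $\phi(x)=|x|^2/(2r)$.

Let $b$, $G$ and $x_0$ be bounded and Lipschitz. Let $X_p$ be continuous adapted solutions, driven by the same Brownian motion $W$, of
$$dX_p=b(p,X_p)\,dt+G(p,X_p)\,dW-v_p\,d\mu_p,\qquad X_p(0)=x_0(p),$$
with $X_p\in C(p)$ and $(v_p,\mu_p)$ as in~\eqref{evi} (see \cite{LS,Sa}). The matrix $G$ may be degenerate.

\begin{proposition}
For every $t$, the map $p\mapsto X_p(t)$, with values in the space of square integrable random vectors, has a monotone gauge on $P$. Hence it belongs to $W^{1,2}$ and is differentiable in mean square at almost every $p$.
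\end{proposition}

\begin{proof}
It\^o's formula for $\phi(X_p)$ shows that $\mathbb E\,\mu_p([0,T])$ is bounded uniformly in $p$. Choose $s_p$ as in the proof of Theorem~\ref{thmevol}, and put
$$\Lambda:=3L+1,\qquad g_p:=e^{\Lambda\phi(X_p)},\qquad\omega:=g_pg_q,\qquad\Delta:=X_p-X_q .$$
We apply It\^o's formula to $\omega|\Delta|^2$. The reflection part of $dg_p$ is at most $-\Lambda g_p\,d\mu_p$, and $|g_p-g_q|\le c|\Delta|$. So the terms in $d\mu_p$ and $d\mu_q$ are estimated exactly as in~\eqref{weighted} and~\eqref{split}. The coefficients of $dt$ and $dW$ are bounded in $d\omega$, and are $O(|\Delta|^2+|p-q|^2)$ in $d|\Delta|^2$. For a suitable constant $c$, we obtain
\begin{multline*}
d\big(\omega|\Delta|^2\big)\le2\ps{g_p^2s_p\,d\mu_p-g_q^2s_q\,d\mu_q}{p-q}\\
+c|p-q|^2(d\mu_p+d\mu_q+dt)+c\,\omega|\Delta|^2dt+d\mathcal M,
\end{multline*}
where $\mathcal M$ is a stochastic integral with bounded integrand. Multiply by $e^{-ct}$, integrate and take expectations. Since $\omega$ is bounded below, this gives a gauge of the form
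$$S(p)=c_1p+c_2\,\mathbb E\int_0^te^{-c\tau}g_p^2s_p\,d\mu_p .$$
Proposition~\ref{propgauge} concludes the proof.
\end{proof}

\subsection{Derivatives of the catching-up scheme}
Take $A=0$ and $f=0$ in Section~\ref{secdata}, and assume (M1) with $\rho(t)=Lt$. For a small step $\tau=T/N$, the catching-up scheme is
$$y_p^0:=x_0(p),\qquad y_p^k:=\proj_{C(p,k\tau)}(y_p^{k-1}).$$
Each step is a perturbed projection, the kind of object that is differentiated in~\cite{AB}. It is classical that $y_p^N\to y_p(T)$ for every $p$ as $N\to\infty$ (see \cite{Mo,ET}).

\begin{proposition}
For large $N$, the map $p\mapsto y_p^N$ is differentiable almost everywhere. Its derivative converges weakly in $L^2(P;\H^n)$ to that of $p\mapsto y_p(T)$.
\end{proposition}

\begin{proof}
The vector $v_p^k:=y_p^{k-1}-y_p^k$ is normal to $C(p,k\tau)$ at $y_p^k$, and $|v_p^k|\le L\tau$. Let $s_p^k$ be given by~\eqref{lift}, so that $|s_p^k|\le L^2\tau$. With $\Delta^k:=y_p^k-y_q^k$, we have
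\begin{align*}
|\Delta^k|^2-|\Delta^{k-1}|^2&\le-2\ps{v_p^k-v_q^k}{\Delta^k}\\
&\le2\ps{s_p^k-s_q^k}{p-q}+4L^2\tau\big(|\Delta^k|^2+|p-q|^2\big).
\end{align*}
Gauges of the iterates are thus given by $S^0(p):=L^2p$ and
$$S^k(p):=(1-4L^2\tau)^{-1}\big(S^{k-1}(p)+2s_p^k+4L^2\tau p\big).$$
They are bounded uniformly in $k\le N$ and in $N$. By Proposition~\ref{propgauge}, the maps $y^N$ are differentiable almost everywhere and bounded in $W^{1,2}(P;\H)$. Since they converge pointwise and boundedly, they converge weakly in that space.
\end{proof}

\section{Additional comments}\label{seccomments}

\subsection{Comments on the optimality of the class $W^{1,2}$}
After scaling and adding one coordinate, any $W^{1,2}$ curve lies on a unit sphere. The next proposition therefore shows that, with one parameter, Theorems~\ref{thmevol} and~\ref{thmstat} identify the regularity of solution maps exactly. This is already so for a convex set translated at constant speed.

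\begin{proposition}\label{propexact}
Let $\gamma\in W^{1,2}((0,1);\H)$ with $|\gamma|=1$. There is a convex Lipschitz function $h$ on $\R\times\H$ such that, for all $p\in(0,1)$:
\begin{enumerate}
\item[{\rm(i)}] the sweeping process by $C(p,t):=\{(x,r)\in\H\times\R\mid r\ge h(p,x)+2t\}$, started at $(0,h(p,0))$, has the solution $y_p(t)=(t\gamma(p),h(p,0)+t)$ on $[0,1]$;
\item[{\rm(ii)}] $\prox_{h(p,\cdot)}(0)=\gamma(p)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $g$ be the uncentered Hardy--Littlewood maximal function of $|\gamma'|$. It belongs to $L^2$, so there is a convex Lipschitz function $V$ on $(0,1)$, with absolutely continuous derivative, such that $V''=g^2$. Between $q$ and $p$, we have $g\ge|\gamma(p)-\gamma(q)|/|p-q|$. Taylor's formula gives
$$V(p)-V(q)-V'(q)(p-q)\ge\tfrac12|\gamma(p)-\gamma(q)|^2=1-\ps{\gamma(p)}{\gamma(q)} .$$
Define
$$h(p,x):=\sup_{0<q<1}\big(V(q)+V'(q)(p-q)-\ps{\gamma(q)}{x}\big).$$
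For $x=t\gamma(p)$ with $0\le t\le1$, the preceding inequality shows that the supremum is attained at $q=p$. Thus $h(p,t\gamma(p))=V(p)-t$, and $-\gamma(p)$ is a subgradient of $h(p,\cdot)$ at $t\gamma(p)$. Taking $t=1$ gives (ii). It also follows that $y_p(t)$ lies on the boundary of $C(p,t)$, with normal $(-\gamma(p),-1)=-\dot y_p(t)$. This gives (i).
\end{proof}

\subsection{Comments on the assumptions}
The first example is a planar variant of Robinson's example~\cite{Ro}. It shows that Lipschitz continuity fails for polynomial data, and that $C^{1,1}$ dependence on the parameter cannot be weakened to $C^{1,\beta}$ for any $\beta<1$.

\begin{example}
For $|a|,|b|<1$ and $t\in[0,1]$, consider the polyhedron
$$C:=\{(x,r)\in\R^2\mid|x|\le2,\ r\ge t+|ax-tb|\} .$$
If $a\neq0$ and $|b|\le a^2$, the sweeping process started at the origin has the solution $t\,(b/a,1)$. With $p=(a,b)$, Theorem~\ref{thmevol} applies, and the solution is not Lipschitz near $p=0$.

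Now take $p\in(-1,1)$, an integer $k\ge2$, and $a:=p^k$, $b:=p^{2k}\sin(p^{-k})$. These data are $C^{1,\beta}$ with $\beta=(k-1)/(k+1)$. The first component of $y_p(1)$ is $p^k\sin(p^{-k})$, which does not have bounded variation.
\end{example}

The second example shows that assumption (ii) of Theorem~\ref{thmstat} must include the perturbations $B$ of the derivative of $F$.

\begin{example}
Let $\phi\in C_c^\infty((-2,2))$ satisfy $\phi(v)=v$ on $[-1,1]$, and put
$$u(p,v):=\Lambda(v^2-p^2)+\sum_{k\ge0}4^{-k}\cos(2^kp)\,\phi(2^kv).$$
The sums $\sum_k|\phi(2^kv)|$ and $\sum_k|\phi''(2^kv)|$ are bounded uniformly in $v$. For large $\Lambda$, the function $u$ is therefore concave in $p$, and strongly convex in $v$ with a uniformly Lipschitz derivative. Hence $h(p,x):=\sup_v(vx-u(p,v))$ is finite and convex on $\R^2$, and uniformly strongly convex in $x$.

Take $A=0$ and $F(p,x)=(p,x)$. Assumption (i) holds, and so does (ii) when restricted to $B=0$. Yet the solution is
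$$y(p)=\partial_vu(p,0)=\sum_{k\ge0}2^{-k}\cos(2^kp),$$
which is nowhere differentiable by a theorem of G.H.~Hardy~\cite{Hardy}.
\end{example}

\end{document}
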